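# Online Inverse Linear Optimization with Unit-Norm Predictions: Tight Gap-Dependent Bounds and the Power of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inverse linear optimization, a learner can reduce its suboptimality loss by shrinking its predicted objective vector, without changing any recommended action. Sakaue, Bao, and Tsuchiya (2025) point out that the zero vector makes this loss vanish. They bound the total loss by $O(1/\Delta^2)$ under a $\Delta$-gap condition and ask for lower bounds. This paper determines the minimax total loss, up to universal constants, when predictions must have unit norm. In dimension $n$ and for long horizons, the deterministic rate is $1/\Delta$ for $\Delta\ge n^{-1/2}$ and $\min\{n,\sqrt{n\ln(e/(n\Delta^2))}\}$ otherwise. Thus the recent $O(\sqrt n)$ bounds for the unit ball cannot hold for normalized predictions, and a gap helps until it is exponentially small. Without a gap, the rate is $n$ for deterministic learners and $\sqrt{n\ln n}$ for randomized learners facing reactive feasible sets. Our bounds cover every horizon and allow prior knowledge of the objective's direction.

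## 1 Introduction

Inverse linear optimization seeks the objective function behind observed decisions. In the online model of Bärmann et al. (2017), an agent with an unknown objective vector $c^*\in\mathbb R^n$ chooses, for $t=1,\dots,T$, a solution $x_t$ of
$$\text{maximize}\ \ \langle c^*,x\rangle\qquad\text{subject to}\ \ x\in X_t .$$
Before seeing $(X_t,x_t)$, a learner outputs a prediction $\hat c_t$, which recommends $\hat x_t\in\arg\max_{x\in X_t}\langle\hat c_t,x\rangle$. Its *suboptimality loss* and *estimate loss* are
$$\ell^{\rm sub}_t=\langle\hat c_t,\hat x_t-x_t\rangle\qquad\text{and}\qquad\ell^{\rm est}_t=\langle c^*,x_t-\hat x_t\rangle .$$

Sakaue et al. (2025a) identified $\ell_t^{\rm sub}$ as a Fenchel–Young loss whose linearized regret is the *total loss*
$$R_T=\sum_{t=1}^T(\ell^{\rm sub}_t+\ell^{\rm est}_t).$$
They showed that Follow-The-Regularized-Leader (FTRL) attains $R_T=O(1/\Delta^2)$ if the agent's problems have a gap $\Delta$, and they left lower bounds open. It is now known that $R_T=O(\sqrt n)$ is attainable on the unit ball without any gap (Gupta et al., 2026). This suggests that gaps below $n^{-1/2}$ are useless.

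However, $\ell^{\rm sub}_t$ is proportional to the length of $\hat c_t$, whereas only its direction describes a preference. A small loss therefore says little if the prediction is short. Sakaue et al. (2025a, Sections 1 and 2.1) raise this issue for $\hat c_t=0$ and discuss the usual remedy, a convex prediction domain that avoids the origin. Such a domain lies in an open halfspace, so the remedy presupposes information about the direction of $c^*$.

We remove the dependence on scale by requiring $\|\hat c_t\|=\|c^*\|=1$. Prior information becomes a parameter: the learner knows a unit vector $\xi$ with $|\langle\xi,c^*\rangle|\ge\rho$, where $\rho=0$ means no information.

### 1.1 Our Contributions

With the convention $1/0=\infty$, define
$$N=\min\{n,T,\Delta^{-2}\},\qquad L=\min\Big\{N,\ \ln\frac{e}{N\Delta^2},\ \ln\frac e\rho\Big\},\qquad L_{\rm r}=\min\{L,\ln(en)\}.\tag{1}$$
For all $n\ge2$, $T\ge1$, and $\Delta,\rho\in[0,1/2]$, we prove that the minimax total loss is
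$$\Theta\big(\sqrt{NL}\big)\ \text{ for deterministic learners,}\qquad\Theta\big(\sqrt{NL_{\rm r}}\big)\ \text{ for randomized learners.}$$
Here $c^*$ is fixed in advance, and $X_t$ may react to $\hat c_t$. For $T\ge n$ and $\rho=0$, the rates are as follows.

| Gap | Deterministic | Randomized |
|---|---|---|
| $\Delta\ge n^{-1/2}$ | $1/\Delta$ | $1/\Delta$ |
| $1/n\le\Delta\le n^{-1/2}$ | $\sqrt{n\ln(e/(n\Delta^2))}$ | $\sqrt{n\ln(e/(n\Delta^2))}$ |
| $e^{-n}\le\Delta\le1/n$ | $\sqrt{n\ln(1/\Delta)}$ | $\sqrt{n\ln n}$ |
| $0\le\Delta\le e^{-n}$ | $n$ | $\sqrt{n\ln n}$ |

**Gap-dependent lower bounds.** The lower bounds in Section 3 hold for the suboptimality loss alone and use at most two actions per round. We tilt each comparison against the current prediction. The gap and the prior information limit how much tilting is consistent with one objective vector.

**Matching upper bounds.** Section 4 gives one deterministic algorithm that attains $O(\sqrt{NL})$ without knowing $\Delta$ or $\rho$. Choosing $\xi$ at random gives the randomized rate. The algorithm combines barriers at many scales, which remove the dependence on the horizon, with a term that keeps its iterates away from the origin.

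### 1.2 Related Work

**Online inverse optimization.** Logarithmic bounds on the estimate loss were obtained by Besbes et al. (2021), Gollapudi et al. (2021), and Sakaue et al. (2025b). Besbes et al. also place objectives on the sphere. Dewasurendra (2026) and Cai et al. (2026) obtained $O(n)$ bounds. Sakaue (2026a) obtained $O(\sqrt n)$, matching the Euclidean form of the lower bound of Sakaue et al. (2025b). Gupta et al. (2026) attained this rate deterministically and efficiently, and Sakaue (2026b) treated other convex domains and suboptimal agents. Under a margin $\Delta$, Kitaoka (2026) bounded the total loss on convex domains by $O(1/\Delta)$ and $O(n\ln(2+1/\Delta))$.

These total-loss bounds concern unnormalized predictions. If $\langle\xi,c^*\rangle\ge\rho>0$ is known, applying the $O(\sqrt n)$ bound to the slice $\{c:\langle\xi,c\rangle=1,\ \|c\|\le1/\rho\}$ gives $O(\sqrt n/\rho)$ in our setting. We reduce this to $O(\sqrt{n\ln(e/\rho)})$. We know of no earlier horizon-independent bound in our setting for $\Delta=\rho=0$.

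**Perceptron methods.** The modified perceptron of Blum et al. (1998) starts from a random direction and controls normalized constraint violations. Its analysis yields $\sum_t(\ell_t^{\rm sub})^2\le2\ln(1/\rho)$ from a start with correlation $\rho>0$, and hence a cumulative suboptimality loss of $O(\sqrt{T\ln(1/\rho)})$. We borrow the random start. Our rule for large gaps combines the perceptron with the online maximum-margin rule studied by Li and Long (2002).

**Cutting planes and oracle lower bounds.** Our barrier is a weighted form of the volumetric barrier (Vaidya, 1996), closely related to inscribed ellipsoids (Tarasov et al., 1988). Potentials at geometrically spaced scales appear in Liu et al. (2021), Dewasurendra (2026), and Sakaue (2026a). Our lower bounds use the standard devices of fresh orthogonal directions (Nemirovski and Yudin, 1983) and random rotations (Woodworth and Srebro, 2017).

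## 2 Preliminaries

**Notation.** All norms are Euclidean, and constants hidden in asymptotic notation are universal. For a cone $C$, let $C^*=\{a:\langle a,z\rangle\ge0\ \ \forall z\in C\}$.

### 2.1 Problem Setting

An *environment* fixes a unit vector $c^*$ with $|\langle\xi,c^*\rangle|\ge\rho$ before play begins. In round $t$, the learner outputs a unit vector $\hat c_t$ based on the earlier observations. The environment then reveals a compact set $X_t$ of diameter at most $1$ and an action $x_t\in X_t$ such that
$$\langle c^*,x_t-x\rangle\ge\Delta\|x_t-x\|\qquad\text{for all }x\in X_t.\tag{2}$$
For $\Delta>0$, this is the gap condition of Sakaue et al. (2025a, Definition 5.1) together with optimality of $x_t$. For $\Delta=0$, it is optimality alone. A diameter bound of $K$ would multiply all our bounds by $K$.

The pair $(X_t,x_t)$ may depend on $\hat c_1,\dots,\hat c_t$. Against a deterministic learner, this is equivalent to fixing the sequence in advance. Randomized learners are evaluated by $\mathbb E[R_T]$. Note that $1\le L_{\rm r}\le L\le N$ in (1).

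### 2.2 Weighted Volumetric Barrier

**Definition 2.1.** Let $A$ be a finite list of unit vectors, and let $\varepsilon\in(0,1]$. Call $z$ *admissible* if $\langle a,z\rangle\ge0$ for all $a\in A$. For admissible $z$ and $w\in[0,1]^A$, define
$$s_a=\langle a,z\rangle+\varepsilon,\qquad H=I+\sum_{a\in A}\frac{w_a\,aa^\top}{s_a^2},\qquad B_\varepsilon(z,w)=\frac12\ln\det H-\frac12\sum_{a\in A}w_a .$$

Appending a vector with weight zero does not change $B_\varepsilon$. Gradients of $B_\varepsilon$ are taken in $z$. We prove the following properties in Appendix A.

**Proposition 2.2.**

(i) *$B_\varepsilon$ is convex in $z$ and concave in $w$, and $B_\varepsilon(z,0)=0$. If $A$ spans at most $d$ dimensions, then $B_\varepsilon\le d\ln(1/\varepsilon)$.*

(ii) *Suppose that $w$ maximizes $B_\varepsilon(z,\cdot)$. Then $a^\top H^{-1}a\le s_a^2$ for all $a\in A$, and $\nabla B_\varepsilon(z,w)=-\sum_aw_aa/s_a$. If $z+h$ is admissible and $y_a=\langle a,h\rangle/s_a$, then*
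$$B_\varepsilon(z+h,w)-B_\varepsilon(z,w)-\langle\nabla B_\varepsilon(z,w),h\rangle\ge\sum_aw_a\big(y_a-\ln(1+y_a)\big).$$

## 3 Gap-Dependent Lower Bounds

**Theorem 3.1.** *Let $n\ge2$, $T\ge1$, and $\Delta,\rho\in[0,1/2]$. For every deterministic learner, some environment forces*
$$\sum_{t=1}^T\ell^{\rm sub}_t\ge\frac{\sqrt{NL}}{192}.$$
*For every randomized learner, some environment forces*
$$\mathbb E\sum_{t=1}^T\ell^{\rm sub}_t\ge\frac{\sqrt{NL_{\rm r}}}{1536}.$$
*In both cases, $|X_t|\le2$ for all $t$, and $\langle\xi,c^*\rangle\ge\rho$.*

Since $\ell^{\rm est}_t\ge0$, both bounds apply to $R_T$. They also show that knowing the sign of $\langle\xi,c^*\rangle$ does not improve the rates.

### 3.1 Proof of Theorem 3.1

To *offer* a vector $b$ means to set $X_t=\{0,b\}$ and $x_t=b$. This is legal if $\|b\|\le1$ and $\langle c^*,b\rangle\ge\Delta$, and it gives $\ell^{\rm sub}_t=\max\{0,-\langle\hat c_t,b\rangle\}$. In all other rounds, we set $X_t=\{0\}$.

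We first construct the objective vector. Suppose that $N\ge48$, and fix $\delta\in[\rho,1/2]$. Let $L_\delta$ be $L$ with $\rho$ replaced by $\delta$. Set $m=\lfloor N/48\rfloor\ge N/96$ and $\tau=\sqrt{L_\delta/N}\le1$, and define
$$r_0=\delta,\qquad\kappa_t=2\Delta+2\tau r_{t-1},\qquad r_t=\sqrt{r_{t-1}^2+\kappa_t^2}\qquad(t=1,\dots,m).$$

**Lemma 3.2.** *We have $r_m\le1$. Put $\kappa_{m+1}=\sqrt{1-r_m^2}$. For any orthonormal $\xi,f_1,\dots,f_{m+1}$, the vector*
$$c^*=\delta\xi+\sum_{j=1}^{m+1}\kappa_jf_j$$
*has unit norm. In round $t\le m$, offering $b_t=(f_t-\tau\hat c_t)/2$ is legal provided that*
$$\Big\langle\hat c_t,\sum_{j=t}^{m+1}\kappa_jf_j\Big\rangle\le\delta.\tag{3}$$
*If also $\langle\hat c_t,f_t\rangle\le0$, then $\ell_t^{\rm sub}\ge\tau/2$.*

*Proof.* From $r_t^2\le(1+8\tau^2)r_{t-1}^2+8\Delta^2$, we obtain
$$r_m^2\le e^{8\tau^2m}(\delta^2+8m\Delta^2)\le e^{L_\delta/6}\Big(\delta^2+\frac{N\Delta^2}6\Big)\le e^{1/6}\delta^{11/6}+\frac e6<1 .$$
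Hence $c^*$ is well defined and has unit norm. The vector $\delta\xi+\sum_{j<t}\kappa_jf_j$ has norm $r_{t-1}\ge\delta$, so (3) implies $\langle\hat c_t,c^*\rangle\le2r_{t-1}$. Therefore
$$\langle c^*,b_t\rangle\ge(\kappa_t-2\tau r_{t-1})/2=\Delta .$$
Finally, $\|b_t\|\le1$ and $-\langle\hat c_t,b_t\rangle=(\tau-\langle\hat c_t,f_t\rangle)/2$. ∎

*Proof of Theorem 3.1.* **The case $N<48$.** Since $\sqrt{NL}\le N$, it suffices to force expected loss $1/4$. Take a unit vector $f\perp\xi$, and choose $c^*=\xi/2\pm\sqrt3f/2$ with a fair sign. The two candidates form an angle of $2\pi/3$. With probability at least $1/2$, the angle between $\hat c_1$ and $c^*$ is thus at least $\pi/3$.

In that event, move from $c^*$ along a great circle directly away from $\hat c_1$. Stop after an angle of $\pi/3$, or earlier upon reaching $-\hat c_1$, and offer the resulting unit vector $b$. We have $\langle c^*,b\rangle\ge1/2\ge\Delta$ and $\langle\hat c_1,b\rangle\le-1/2$. One of the two signs therefore forces expected loss at least $1/4$.

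**Deterministic learners, $N\ge48$.** Take $\delta=\rho$ and simulate the learner. In round $t\le m$, choose a unit vector $f_t$ orthogonal to $\xi,f_1,\dots,f_{t-1}$ and to $\hat c_1,\dots,\hat c_t$, and offer $b_t$. At the end, choose a unit vector $f_{m+1}$ orthogonal to $\xi$ and to all $f_t,\hat c_t$ with $t\le m$. These choices are possible because $2m+2\le n$.

The left-hand side of (3) is zero in every round. By Lemma 3.2, the simulated sequence and $c^*$ form a legal environment. The learner reproduces its predictions on this sequence and loses at least $m\tau/2\ge\sqrt{NL}/192$.

**Randomized learners, $N\ge48$.** Take $\delta=\max\{\rho,n^{-1/4}\}\le1/2$, so that $L_\delta\ge L_{\rm r}/4$. Before play begins, draw a uniformly random orthonormal frame $f_1,\dots,f_{m+1}$ in $\xi^\perp$. This fixes $c^*$. The environment offers $b_t$ in rounds $t\le m$ and switches permanently to $X_t=\{0\}$ as soon as (3) fails. It is legal for every frame.

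Consider the auxiliary process that offers $b_t$ in all $m$ rounds, whether or not (3) holds. (On illegal histories, extend the learner arbitrarily.) In this process, $\hat c_t$ is a function of the learner's random seed and $f_1,\dots,f_{t-1}$. Conditional on these, the sum in (3) is uniform on a sphere of radius at most $1$ in a subspace of dimension $n-t\ge n/2$.

A uniform unit vector $u\in\mathbb R^k$ satisfies $\Pr[\langle v,u\rangle>\delta]\le e^{-k\delta^2/2}$ whenever $\|v\|\le1$ (Ball, 1997, Lemma 2.2). Hence (3) fails in some round with probability at most
$$me^{-\sqrt n/4}\le\frac{ne^{-\sqrt n/4}}{48}\le\frac{64e^{-2}}{48}<\frac14 .$$
By conditional symmetry, $\langle\hat c_t,f_t\rangle\le0$ has probability at least $1/2$. If (3) never fails, the actual and auxiliary processes coincide. Each of the first $m$ actual rounds therefore costs at least $\tau/2$ with probability at least $1/4$.

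The expected loss is at least $m\tau/8\ge\sqrt{NL_{\rm r}}/1536$, and some fixed frame attains this average. ∎

### 3.2 Discussion on Convex Prediction Domains

Theorem 3.1 also gives a lower bound in the convex setting of Sakaue et al. (2025a). On the domain $\{c:\|c\|\le1,\ \langle\xi,c\rangle\ge1/2\}$, normalization at most doubles the suboptimality loss. Every learner on this domain thus incurs a worst-case suboptimality loss of $\Omega(\min\{\sqrt n,\sqrt T,1/\Delta\})$.

When the domain contains the origin, normalizing a convex method can fail completely. For example, FTRL on the unit ball with a quadratic regularizer predicts in the direction of $\sum_{i<t}(x_i-\hat x_i)$. Take $c^*\perp\hat c_1$, offer $-\hat c_1/2$ in the first round, and offer $-\hat c_t$ afterwards, where $\hat c_t$ is the normalized prediction. The predictions alternate between $\pm\hat c_1$, and the loss is linear in $T$ even for $n=2$.

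## 4 Matching Upper Bounds on Total Loss

**Theorem 4.1.** *Algorithm 1 below is deterministic and uses only $n$, $T$, and $\xi$. For all $\Delta,\rho\in[0,1]$ and every environment, it attains $R_T=O(\sqrt{NL})$.*

Rounds with $\hat x_t=x_t$ have zero total loss, so the learner ignores them. We renumber the remaining rounds and put
$$a_t=\frac{x_t-\hat x_t}{\|x_t-\hat x_t\|},\qquad\alpha_t=-\langle a_t,\hat c_t\rangle\in[0,1],\qquad\beta_t=\langle a_t,c^*\rangle\in[\Delta,1].$$
Then $\ell_t^{\rm sub}\le\alpha_t$ and $\ell_t^{\rm est}\le\beta_t$. The vectors $a_t$ span at most $d=\min\{n,T\}$ dimensions. Define the consistent cone and its margin by
$$C_t=\{z:\langle a_i,z\rangle\ge0\ \ \forall i<t\},\qquad\gamma_t=\max_{\|c\|\le1}\min_{i<t}\langle a_i,c\rangle,$$
with $\gamma_1=\infty$. Both are non-increasing in $t$. We always have $c^*\in C_t$ and $\gamma_t\ge\Delta$.

### 4.1 Algorithm

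In each round, the learner computes an iterate $z_t\in C_t$ and outputs $\hat c_t=z_t/\|z_t\|$. If $z_t=0$, it outputs any unit vector in $C_t$. In either case,
$$\langle a_t,z_t\rangle=-\alpha_t\|z_t\|.\tag{4}$$
There are two rules for choosing $z_t$.

**Margin rule.** Let $z_t$ minimize
$$G_t(z)=\frac12\|z\|^2-\frac14\sum_{i<t}\langle a_i,z\rangle\qquad\text{subject to}\quad\langle a_i,z\rangle\ge1\ \ \forall i<t .$$

**Barrier rule.** Whenever $C_t$ is not a linear subspace, choose a unit vector $b_t\in C_t\cap C_t^*$. Let $A_t$ list $a_1,\dots,a_{t-1}$ and all $b_i$ chosen for $i\le t$. Every member of $A_t$ lies in $C_t^*=\operatorname{cone}(a_1,\dots,a_{t-1})$. Thus $A_t$ spans at most $d$ dimensions, and its admissible set is $C_t$.

This rule is used in *runs* of consecutive rounds. A run has a starting round $t_0$ and a parameter $\theta\ge0$. If $\theta>0$, it also has an *anchor*: a sequence of concave, positively homogeneous functions $m_t\colon\mathbb R^n\to\mathbb R$ with $m_{t+1}(z)\le m_t(z)\le\|z\|$.

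Let $\eta=1/120$ and $\varepsilon_k=2^{-k}$. For $p,q\in C_t$ with $m_t(q)>0$ and weights $w^1,\dots,w^t\in[0,1]^{A_t}$, define
$$F_t(p,q;w)=\|p\|^2+\|q\|^2-2\theta\ln m_t(q)+\Psi_t(p+q;w),$$
$$\Psi_t(z;w)=-\eta\sum_{i=t_0}^{t-1}\langle a_i,z\rangle+\sum_{k=1}^t\varepsilon_kB_{\varepsilon_k}(z,w^k).$$
If $\theta=0$, omit the logarithm and the condition $m_t(q)>0$. Take a saddle point $(p_t,q_t;w_t)$, minimizing over $(p,q)$ and maximizing over $w$, and set $z_t=p_t+q_t$. Appendix B shows that $b_t$ and the saddle point exist.

The anchor pushes $q_t$ away from the origin. The separate variable $p$ lets us compare with $c^*$ even when $m_t(c^*)<0$.

**Algorithm 1.** Conditions are checked before each round, so a run may be empty.

1. While $\gamma_t\ge1/\sqrt d$, use the margin rule.
2. For each level $\lambda=1,4,16,\dots$ with $\lambda\le d$, take in turn the three anchors
$$m_t(z)=\sqrt d\,\min_{i<t}\langle a_i,z\rangle,\qquad m_t(z)=\langle\xi,z\rangle,\qquad m_t(z)=-\langle\xi,z\rangle .$$
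For each, start a run with $\theta=d/\lambda$, and continue it while
$$m_t(c)\ge e^{-\lambda}\quad\text{for some }c\in C_t\text{ with }\|c\|\le1.\tag{5}$$
3. Use one run with $\theta=0$ for all remaining rounds.

The first anchor satisfies $m_t(z)\le\|z\|$ because $\gamma_t<1/\sqrt d$ after Step 1.

### 4.2 Analysis of the Margin Rule

**Lemma 4.2.** *If the margin rule is used in rounds $1,\dots,t$, then $\sum_{i<t}(\alpha_i+\beta_i)\le10/\gamma_t$.*

*Proof.* Assume $t\ge2$, and let $v_i=G_i(z_i)$, so that $v_1=0$. For $i<t$, put $r=\langle a_i,z_{i+1}-z_i\rangle$. By (4), we have $r\ge1+\alpha_i\|z_i\|$ and $\langle a_i,z_{i+1}\rangle\le r$. Since the feasible sets decrease, strong convexity gives
$$v_{i+1}-v_i\ge r^2/2-r/4\ge r^2/4 .$$
In particular, all $v_i$ are non-negative. Let $\sigma_i=\sqrt{2v_i}\le\|z_i\|$. Then
$$\sigma_{i+1}^2\ge\sigma_i^2+\tfrac12(1+\alpha_i\sigma_i)^2\ge(\sigma_i+\alpha_i/2)^2,$$
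and hence $\sum_{i<t}\alpha_i\le2\sigma_t$.

Let $\bar c$ attain $\gamma_t$. Feasibility of $\bar c/\gamma_t$ gives $\sigma_t\le1/\gamma_t$. Feasibility of $(\bar c+c^*)/\gamma_t$ gives
$$0\le v_t\le\frac2{\gamma_t^2}-\frac1{4\gamma_t}\sum_{i<t}\beta_i .$$
Thus $\sum_{i<t}\alpha_i\le2/\gamma_t$ and $\sum_{i<t}\beta_i\le8/\gamma_t$. ∎

### 4.3 Analysis of the Barrier Rule

The next lemma concerns a single scale. When a new constraint displaces the iterate, either the move is long in the barrier's metric, or adding the constraint increases the determinant substantially.

**Lemma 4.3.** *Let $z$ and $z'=z+h$ be admissible for $A$, and let $w$ maximize $B_\varepsilon(z,\cdot)$. Let $g$ be a unit vector with $\langle g,z\rangle\le0\le\langle g,z'\rangle$ and $r=\langle g,h\rangle\ge\varepsilon$. Append $g$ to $A$. Then giving $g$ one of the weights $0$ and $1$ yields an extension $w'$ of $w$ with*
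$$B_\varepsilon(z',w')-B_\varepsilon(z,w)-\langle\nabla B_\varepsilon(z,w),h\rangle+\frac12\|h\|^2\ge\frac1{60}.\tag{6}$$

*Proof.* Use the notation of Proposition 2.2, and define $D>0$ by
$$D^2=h^\top Hh=\|h\|^2+\sum_aw_ay_a^2 .$$
Since $a^\top H^{-1}a\le s_a^2$, the Cauchy–Schwarz inequality gives $|y_a|\le D$. Also, $y-\ln(1+y)\ge y^2/(2(1+|y|))$ for $y>-1$. With weight $0$, the left-hand side of (6) is therefore at least $D^2/(2(1+D))$. This proves the claim if $D\ge1/5$.

Suppose that $D<1/5$, and let $H'$ be the matrix at $(z',w)$. Each slack $s_a$ is multiplied by $1+y_a\ge4/5$, so $H'\preceq(25/16)H$. Consequently,
$$g^\top(H')^{-1}g\ge\frac{16}{25}g^\top H^{-1}g\ge\frac{16r^2}{25D^2}\ge16r^2 .$$
The slack of $g$ at $z'$ is at most $r+\varepsilon\le2r$. By the matrix determinant lemma, raising its weight from $0$ to $1$ increases $B_\varepsilon$ by at least $(\ln5-1)/2>1/60$. ∎

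We now apply Lemma 4.3 at the scale of each displacement.

**Lemma 4.4.** *Every run of Algorithm 1, consisting of rounds $t_0,\dots,t_1$, satisfies*
$$\sum_{t=t_0}^{t_1-1}\big(\|z_t\|\alpha_t+\sqrt d\,\beta_t\big)\le601d .$$

*Proof.* Let $v_t$ be the saddle value of $F_t$. We first show that, for $t_0\le t<t_1$,
$$v_{t+1}-v_t\ge\eta\big(\|z_t\|\alpha_t-2^{-t}\big).\tag{7}$$
Put $h=z_{t+1}-z_t$ and $r=\langle a_t,h\rangle\ge0$.

Fix any $k\in\{1,\dots,t\}$. The point $(p_t,q_t)$ minimizes the convex function $F_t(\cdot\,;w_t)$ over a convex set containing $(p_{t+1},q_{t+1})$. The function remains convex after removing the differentiable part $\|p\|^2+\|q\|^2+\varepsilon_kB_{\varepsilon_k}(p+q,w_t^k)$. By first-order optimality, its increase between the two points is at least the Bregman divergence of that part. The quadratic terms contribute
$$\|p_{t+1}-p_t\|^2+\|q_{t+1}-q_t\|^2\ge\|h\|^2/2 .$$

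Extend $w_t$ to weights $w'$ for round $t+1$. Set all new weights to zero, except possibly that of $a_t$ at scale $k$. Since $v_{t+1}\ge F_{t+1}(p_{t+1},q_{t+1};w')$ and $m_{t+1}\le m_t$, we obtain
$$\begin{aligned}v_{t+1}-v_t+\eta\langle a_t,z_{t+1}\rangle\ge{}&\frac12\|h\|^2\\&+\varepsilon_k\Big[B_{\varepsilon_k}(z_{t+1},w'^k)-B_{\varepsilon_k}(z_t,w_t^k)-\langle\nabla B_{\varepsilon_k}(z_t,w_t^k),h\rangle\Big].\end{aligned}\tag{8}$$
With weight zero, the bracket is non-negative. There are three cases.

- If $r<2^{-t}$, weight zero makes the right-hand side of (8) non-negative.
- If $r\ge1$, weight zero makes it at least $r^2/2\ge\eta r$.
- Otherwise, choose $k$ with $\varepsilon_k\le r<2\varepsilon_k$. The weights $w_t^k$ maximize $B_{\varepsilon_k}(z_t,\cdot)$. With the weight from Lemma 4.3, the right-hand side is at least $\varepsilon_k/60\ge\eta r$.

In all cases, the left-hand side of (8) is at least $\eta(r-2^{-t})$. Together with (4), this proves (7).

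It remains to bound the first and last saddle values. Suppose that $\theta=d/\lambda$. Taking $w=0$ and using $m_{t_0}(q)\le\|q\|$ gives
$$v_{t_0}\ge\min_{s>0}\,(s^2-2\theta\ln s)=\theta-\theta\ln\theta .$$
In round $t_1$, compare with $p=\sqrt d\,c^*$ and $q=\sqrt\theta\,c$, where $c$ satisfies (5). By Proposition 2.2, the barrier terms sum to at most $\sum_{k\ge1}2^{-k}dk\ln2\le2d$. Hence
$$v_{t_1}\le d+\theta-\theta\ln\theta+2\theta\lambda+2d-\eta\sqrt d\sum_{t=t_0}^{t_1-1}\beta_t ,$$
and so
$$v_{t_1}-v_{t_0}\le5d-\eta\sqrt d\sum_{t=t_0}^{t_1-1}\beta_t .$$
For $\theta=0$, the last inequality follows from $v_{t_0}\ge0$ and the comparison point $(\sqrt d\,c^*,0)$. Summing (7) now bounds the sum in the lemma by $600d+1$. ∎

To recover the losses of the normalized predictions, we need the iterates to be long.

**Lemma 4.5.** *In every round of a run, $\|z_t\|\ge\sqrt\theta$. If $\theta=0$ and $C_t$ is not a subspace, then $\|z_t\|\ge1/5$.*

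*Proof.* We omit the index $t$. By Proposition 2.2(ii), $-\nabla\Psi(z;w)$ is a non-negative combination of members of $A$. Thus $\langle\nabla\Psi,u\rangle\le0$ for every $u\in C$.

Let $\theta>0$. Both $q\mapsto(1+s)q$ and $p\mapsto p+sq$ are feasible perturbations for $s\ge0$. The corresponding derivatives of $F$ at $s=0$ are non-negative:
$$2\|q\|^2-2\theta+\langle\nabla\Psi,q\rangle\ge0,\qquad2\langle p,q\rangle+\langle\nabla\Psi,q\rangle\ge0 .$$
It follows that $\|q\|^2\ge\theta$ and $\langle p,q\rangle\ge0$. Hence $\|z\|^2\ge\theta$.

Now let $\theta=0$, and suppose that $C$ is not a subspace. The vector $b=b_t$ belongs to both $A$ and $C$. Put $y=\langle z,b\rangle\ge0$. Adding $sb/2$ to both $p$ and $q$ is feasible, which gives $y\ge-\langle\nabla\Psi,b\rangle$.

Keep only the terms of scale $\varepsilon_1=1/2$, and let $s_a$ and $H$ refer to this scale. Since $0\le\langle a,b\rangle/s_a\le2$,
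$$y\ge\frac12\sum_aw_a^1\frac{\langle a,b\rangle}{s_a}\ge\frac14\sum_aw_a^1\frac{\langle a,b\rangle^2}{s_a^2}=\frac{b^\top Hb-1}4\ge\frac{(y+1/2)^{-2}-1}4 .$$
The last step uses $b^\top Hb\ge1/(b^\top H^{-1}b)\ge1/s_b^2$. If $y\le1/5$, the right-hand side exceeds $1/4$, a contradiction. Thus $\|z\|\ge y>1/5$. ∎

### 4.4 Proof of Theorem 4.1

*Proof.* Each round costs at most $2$, which covers the last round of Step 1 and of each run.

By Lemma 4.2, Step 1 costs at most $10\min\{\sqrt d,1/\Delta\}+2=O(\sqrt N)$. If $\Delta\ge1/\sqrt d$, this step never ends, and we are done. Assume from now on that $\Delta<1/\sqrt d$. Then $N=d$ and $L=\min\{d,M\}$, where
$$M=\min\Big\{\ln\frac e{d\Delta^2},\ \ln\frac e\rho\Big\}\ge1 .$$

By Lemmas 4.4 and 4.5, a run at level $\lambda$ costs at most $601\sqrt{d\lambda}+2$. At $c^*$, the first anchor is at least $\sqrt d\,\Delta$, and one of the other two is at least $\rho$. At any level $\lambda\ge M$, some anchor therefore satisfies (5) forever. It follows that every level reached satisfies $\lambda\le\min\{d,4M\}\le4L$. Summing the geometric series bounds the cost of Step 2 by $O(\sqrt{dL})$.

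Step 3 is reached only if every level is smaller than $M$. The largest level exceeds $d/4$, so in this case $L\ge d/4$. It thus suffices to bound the cost of Step 3 by $O(d)$. Lemmas 4.4 and 4.5 give this bound for the sum of all $\beta_t$, and for the sum of $\alpha_t$ over rounds in which $C_t$ is not a subspace.

If $C_t$ is a subspace, then $\hat c_t\in C_t$ is orthogonal to $a_1,\dots,a_{t-1}$. In such a round, $\alpha_t>0$ implies that $a_t$ lies outside their span. This happens at most $d$ times, and each time $\alpha_t\le1$. ∎

### 4.5 Minimax Rates

**Corollary 4.6.** *For $n\ge2$, $T\ge1$, and $\Delta,\rho\in[0,1/2]$, the minimax total loss is $\Theta(\sqrt{NL})$ over deterministic learners and $\Theta(\sqrt{NL_{\rm r}})$ over randomized learners. The same rates hold for the cumulative suboptimality loss.*

*Proof.* By Theorems 3.1 and 4.1, only the randomized upper bound remains. If $\rho\ge1/n$, then $L_{\rm r}=L$, and Theorem 4.1 suffices.

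Otherwise, run Algorithm 1 with a uniformly random unit vector $\xi'$ in place of $\xi$. Theorem 4.1 holds for every outcome, with $\rho$ replaced by $\rho'=|\langle\xi',c^*\rangle|$. Since $c^*$ is fixed in advance, $\Pr[\rho'\le s]\le s\sqrt n$. Indeed, for $n\ge3$, a coordinate of $\xi'$ has density at most $\sqrt{n/(2\pi)}$. For $n=2$, the probability is $(2/\pi)\arcsin s\le s$.

Integrating gives $\mathbb E\ln(e/\rho')\le2+\frac12\ln n\le2\ln(en)$. Jensen's inequality then yields $\mathbb E[R_T]=O(\sqrt{NL_{\rm r}})$. ∎

## 5 Conclusion

We have determined the minimax total loss for unit-norm predictions as a function of the dimension, horizon, gap, and prior information. For large gaps, the rate is $1/\Delta$ and no prior direction is needed. As the gap vanishes, normalization raises the known $\sqrt n$ rate to $n$ for deterministic learners and to $\sqrt{n\ln n}$ for randomized learners.

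Several questions remain. Our randomized lower bound uses feasible sets that react to the prediction. For sequences fixed in advance, with $\Delta=\rho=0$ and $T\ge n$, we only know that the randomized rate lies between $\sqrt n$ and $\sqrt{n\ln n}$. Algorithm 1 uses exact solutions of convex–concave problems, and we have not analyzed its running time. Other norms and suboptimal agents are also left open.

## Appendix A: Proof of Proposition 2.2

(i) Concavity in $w$ follows from concavity of $\ln\det$, and $B_\varepsilon(z,0)=0$ is immediate. For fixed $w$, define
$$\phi(x)=\frac12\ln\det\Big(I+\sum_aw_ae^{x_a}aa^\top\Big).$$
By the Cauchy–Binet formula, the determinant is a polynomial in the $e^{x_a}$ with non-negative coefficients. Thus $\phi$ is convex and non-decreasing in each coordinate. Substituting the convex functions $x_a=-2\ln s_a$ proves convexity in $z$.

The matrix $\sum_aw_aaa^\top$ has at most $d$ nonzero eigenvalues $\mu_j$, whose sum is $\sum_aw_a$. Since $s_a\ge\varepsilon$ and $1+\mu/\varepsilon^2\le e^\mu/\varepsilon^2$,
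$$B_\varepsilon(z,w)\le\frac12\sum_j\big(\ln(1+\mu_j/\varepsilon^2)-\mu_j\big)\le d\ln(1/\varepsilon).$$

(ii) We have $\partial B_\varepsilon/\partial w_a=\frac12(a^\top H^{-1}a/s_a^2-1)$. At $w_a=1$, this is negative because $H\succeq I+aa^\top/s_a^2$. A maximizer therefore has $w_a<1$ and $a^\top H^{-1}a\le s_a^2$, with equality in the latter whenever $w_a>0$.

It follows that $\partial\phi/\partial x_a=w_a/2$ at $x_a=-2\ln s_a$. The chain rule gives the formula for $\nabla B_\varepsilon$. Convexity of $\phi$ gives
$$B_\varepsilon(z+h,w)-B_\varepsilon(z,w)\ge-\sum_aw_a\ln(1+y_a).$$
Subtracting $\langle\nabla B_\varepsilon(z,w),h\rangle=-\sum_aw_ay_a$ completes the proof. ∎

## Appendix B: Well-Definedness of the Barrier Rule

**Existence of $b_t$.** If all $a_i$ with $i<t$ are orthogonal to $C_t$, then $C_t=\bigcap_{i<t}a_i^\perp$ is a subspace. So if $C_t$ is not a subspace, some $a_i$ has a positive inner product with a point of $C_t$. Its projection $b$ onto $C_t$ is then nonzero. The optimality condition for the projection gives $b-a_i\in C_t^*$, and hence $b\in C_t^*$. Take $b_t=b/\|b\|$.

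**Existence of a saddle point.** The domain of $(p,q)$ is convex and non-empty, where we use (5) if $\theta>0$. The barrier terms are continuous and uniformly bounded, since the weights lie in a cube and each slack is at least $\varepsilon_k$.

The remaining terms form a continuous convex function of $(p,q)$. Its sublevel sets are compact, because $m_t(q)\le\|q\|$ and the logarithmic term diverges as $m_t(q)\downarrow0$. A sufficiently large sublevel set therefore contains the minimizers of $F_t(\cdot\,;w)$ for every $w$. The minimax theorem for continuous convex–concave functions on compact convex sets gives a saddle point on this sublevel set, and it is also a saddle point on the whole domain. ∎
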